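# Sequential Testing for the Incremental Value of Weak and Null Biomarkers: Limit Laws, Optimal Rates and Uniform Validity Under Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

In cancer biomarker validation, a candidate marker is often judged by the sensitivity it adds to an established panel at a fixed specificity. Ganguly and Huang (2025) showed that the empirical gain is asymptotically normal under possibly misspecified logistic working models. Their limit collapses when the marker adds nothing. We derive the limit law for markers of every strength, jointly over the stages of a sequential study, and give a necessary and sufficient condition for normality. At a null marker the error is of order $N^{-3/4}$ and the limit is not normal. This rate can be improved. For densities of Hölder smoothness $s>1/2$, a smoothed estimator attains $N^{-1/2-s/(2s+1)}$ at null markers and has the optimal local rate at every distribution in the model. Finally, we construct statistics that have the canonical group sequential distribution asymptotically, uniformly over the model. Their standard errors exceed the optimal rate by at most a factor that may diverge arbitrarily slowly, and we prove that such a factor is unavoidable.

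## 1 Introduction

A validation study for early cancer detection usually asks whether a new biomarker improves on markers already in use. A natural measure is the change $\Delta$ in $ROC(t)$, the sensitivity at specificity $1-t$, when the new marker enters a logistic risk score. Because stored specimens are scarce, it is desirable to test this change sequentially and to stop early for unpromising candidates.

Ganguly and Huang (2025) developed such a procedure for case-control samples. Their main result (Theorem 2) states that the empirical estimate of $\Delta$ is asymptotically normal, whether or not the working models are correct. The canonical joint distribution across stages, on which their boundaries rest, is assumed. Earlier, Hsu and Lieli (2021) obtained a functional limit theorem for ROC curves with estimated coefficients. Both results yield a test only if the two panels have different influence functions, and Hsu and Lieli note that nested models can violate this condition and leave that case open. It is violated by a marker that is pure noise. Nearby cases also matter. The pancreatic cancer analysis of Ganguly and Huang uses a margin of $0.01$ with $N=159$ participants, which is below the scale $N^{-3/4}\approx0.02$ on which we find that normality breaks down.

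Related degeneracies are known for other measures. Demler et al. (2012) and Heller et al. (2017) studied the area under the curve in nested models, and Xu et al. (2026) obtained non-Gaussian limits for cross-validated loss differences. Valid tests have been recovered by randomization for OR rules (Wang et al., 2018), by reweighting for likelihood comparisons (Schennach and Wilhelm, 2017), and by sample splitting for variable importance (Williamson et al., 2023). These devices restore a nondegenerate limit by adding variability. Bei and Navjeevan (2026) proved impossibility results for degenerate parametric functionals. To our knowledge, neither the null law nor the optimal rate for $\Delta$ has been determined.

This paper makes three contributions. First, we describe the empirical estimator along every sequence of distributions in a smoothness class, jointly over stages (Theorem 1). Second, we find the optimal rate for estimating $\Delta$ at each distribution and show that the empirical estimator misses it for weak markers (Theorem 2). Third, we obtain uniform asymptotic normality with the canonical joint distribution, at the smallest possible cost in rate (Theorem 3). This gives a sequential test of asymptotically exact size for every margin, including zero.

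Several ingredients are borrowed. The exponent $3/4$ arises by the mechanism in Kiefer's (1967) analysis of sample quantiles. Smoothing a discontinuous criterion follows Horowitz (1992) and Brown and Wang (2005). Studentizing over disjoint blocks follows Ibragimov and Müller (2010), and was applied to degenerate statistics by Zaremba et al. (2013) and Roy et al. (2024). The lower bounds use Le Cam's two-point method (Tsybakov, 2009).

Section 2 presents the setting and results, and Section 3 discusses their scope. Proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Objective

Let $D=1$ for cases and $D=0$ for controls. The markers are $X=(U,V)\in\mathbb R^m$, where $U\in\mathbb R^{m^*}$ is established, $V\in\mathbb R^q$ is new, and $m^*,q\ge1$. A sample of size $n$ consists of $\pi_1n$ cases with density $p_1$ and $\pi_0n$ controls with density $p_0$, all independent. The positive fractions $\pi_0,\pi_1$ and the false positive rate $t\in(0,1)$ are fixed. Stage $k$ uses the first $n_k=\lambda_kN$ participants, where $0<\lambda_1<\dots<\lambda_K=1$. All group sizes are taken to be integers.

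We wish to estimate $\Delta=ROC_f(t)-ROC_r(t)$, the difference between the full and restricted panels, and to test
$$H_0:\Delta\le\delta_0\quad\text{vs}\quad H_1:\Delta>\delta_0 .$$
The *canonical distribution* $\mathcal N_\lambda$ is the centered Gaussian law on $\mathbb R^K$ with covariances $\sqrt{\lambda_k/\lambda_l}$, $k\le l$. For $P=(p_0,p_1)$ and functions of $(x,d)$, write
$$PF=\sum_d\pi_dE_dF(X,d),\qquad \langle F,G\rangle=\sum_d\pi_d\operatorname{Cov}_d\{F(X,d),G(X,d)\}.$$

The norm $\|\cdot\|_{C^s}$ is the sum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorms, of exponent $s+1-\lceil s\rceil$, of the highest ones.

**Assumption 1 (Smoothness).** For fixed $s>1/2$ and $L>1$, $P$ belongs to the class $\mathcal P_L$ of pairs such that $|E_1U-E_0U|\ge1/L$ and, for $d=0,1$ and all $x$,
$$p_d(x)\ge L^{-1}e^{-L|x|^2},\qquad \|p_d\|_{C^s(\{x':|x'-x|\le1\})}\le L(1+|x|)^{-(m+s+8)}.$$

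No risk model is assumed. Each Gaussian simulation model of Ganguly and Huang, correctly specified or not, satisfies the assumption for every $s$ and some $L$.

We allow $P=P_N\in\mathcal P_L$ to change with $N$, so that our conclusions are uniform. Population quantities are then evaluated at $P_N$, and $P_N\to P$ means pointwise convergence of the densities.

### 2.2 Definition and Estimation of ROC(t)

#### 2.2.1 Logistic working models

Let $\bar x=(1,x)$ and $\Lambda(z)=1/(1+e^{-z})$. The pseudo-true parameter $\theta_f$ maximizes $P\{d\,\theta'\bar x-\log(1+e^{\theta'\bar x})\}$. The restricted parameter $\theta_r$ maximizes the same criterion with the last $q$ coordinates set to zero. Their slope parts are $\beta_f,\beta_r\in\mathbb R^m$, with maximum likelihood estimators $\hat\beta_f,\hat\beta_r$. Let $\gamma\in\mathbb R^q$ be the coefficient of $V$ in $\beta_f$.

Put $\mathcal I(\theta)=P\{\Lambda'(\theta'\bar x)\bar x\bar x'\}$, and partition $\mathcal I=\mathcal I(\theta_r)$ according to $((1,U),V)$. The influence functions $\phi_f$ and $\phi_r$ are the slope parts of
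$$\mathcal I(\theta_f)^{-1}\bar x\{d-\Lambda(\theta_f'\bar x)\}\quad\text{and}\quad\mathcal I^-\bar x\{d-\Lambda(\theta_r'\bar x)\},$$
where $\mathcal I^-$ is $\mathcal I_{11}^{-1}$ padded with zeros. Define
$$\bar J=\begin{pmatrix}-\mathcal I_{11}^{-1}\mathcal I_{12}\\ I_q\end{pmatrix},\qquad \omega(x,d)=(\bar J'\mathcal I\bar J)^{-1}\bar J'\bar x\{d-\Lambda(\theta_r'\bar x)\},$$
and let $J$ be $\bar J$ without its first row.

#### 2.2.2 Population ROC curve

For $\beta\ne0$, let $u(\beta)$ be the $(1-t)$ quantile of $\beta'X$ among controls. Put $A_\beta=\{x:\beta'x>u(\beta)\}$ and $R(\beta)=P_1(A_\beta)$, so that $\Delta=R(\beta_f)-R(\beta_r)$. Let $f_d(\beta)$ be the density of $\beta'X$ at $u(\beta)$ in group $d$, and let $\nu(\beta)=f_1(\beta)/f_0(\beta)$. Differentiation gives
$$\nabla u(\beta)=E_0\{X\mid\beta'X=u(\beta)\},\qquad \nabla R(\beta)=f_1(\beta)\big[E_1\{X\mid\beta'X=u(\beta)\}-\nabla u(\beta)\big].\tag{1}$$

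The strength of the new marker is described by $\gamma$ and by
$$\kappa=J'\nabla R(\beta_r).$$
For small $\gamma$ we have $\Delta=\kappa'\gamma+o(|\gamma|)$. We call the marker *null* if $\gamma=\kappa=0$. By (1) and the score equations, a marker is null in each of two common situations:

- the full model is correct and $\gamma=0$;
- $E(V\mid U,D)$ is an affine function of $U$ alone, however badly the models are misspecified.

#### 2.2.3 Estimation

Let $\hat u(\beta)$ be the empirical $(1-t)$ quantile of the control scores, and let $\hat R(\beta)$ be the fraction of cases in $\hat A_\beta=\{x:\beta'x>\hat u(\beta)\}$. The estimator of Ganguly and Huang is
$$\hat\Delta=\hat R(\hat\beta_f)-\hat R(\hat\beta_r),$$
written $\hat\Delta_k$ at stage $k$. Estimators are set to zero when undefined. The influence function of $\hat\Delta$ is
$$\psi=\ell_{\beta_f}-\ell_{\beta_r}+\nabla R(\beta_f)'\phi_f-\nabla R(\beta_r)'\phi_r,$$
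where $\ell_\beta=w_\beta1_{A_\beta}$ and $w_\beta(d)=d/\pi_1-(1-d)\nu(\beta)/\pi_0$. We write $\sigma^2=\langle\psi,\psi\rangle$.

### 2.3 Asymptotic distribution of the incremental ROC difference

Near a null marker, the two fitted rules disagree only on a thin random wedge along the hyperplane $H=\{y:\beta_r'y=u(\beta_r)\}$. We first define the limit that this wedge produces. Put $y_0=\nabla u(\beta_r)$ and
$$\mu(dy)=|\beta_r|^{-1}\{p_1(y)/\pi_1+\nu(\beta_r)^2p_0(y)/\pi_0\}\,dy,$$
where $dy$ is surface measure on $H$. Let $\mathbb W_1,\dots,\mathbb W_K$ be jointly Gaussian centered processes with $E(\mathbb W_kF\,\mathbb W_lG)=\langle F,G\rangle/\max(\lambda_k,\lambda_l)$. For $\gamma_0\in\mathbb R^q$, define
$$\zeta_{rk}(y)=(y-y_0)'\mathbb W_k\phi_r-\frac{\mathbb W_k\{(1-d)1_{A_{\beta_r}}\}}{\pi_0f_0(\beta_r)},\qquad \zeta_{fk}(y)=\zeta_{rk}(y)+(y-y_0)'J(\gamma_0+\mathbb W_k\omega),$$
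$$I_k(y,z)=1\{z+\zeta_{fk}(y)>0\}-1\{z+\zeta_{rk}(y)>0\}.$$
Given $(\mathbb W_k)_k$, let $(\Xi_k)_k$ be centered Gaussian with covariances $\iint I_kI_l\,dz\,\mu(dy)/\max(\lambda_k,\lambda_l)$.

**Theorem 1.** *Under Assumption 1, $\sigma\asymp|\kappa|+|\gamma|^{1/2}$ uniformly over $\mathcal P_L$. For any sequence $P_N\in\mathcal P_L$, the following hold.*

*(a) If $N^{1/2}|\gamma|+N^{1/4}|\kappa|\to\infty$, then $\big(\sqrt{n_k}(\hat\Delta_k-\Delta)/\sigma\big)_{k\le K}\xrightarrow{d}\mathcal N_\lambda$.*

*(b) If $P_N\to P$, $N^{1/2}\gamma\to\gamma_0$ and $N^{1/4}\kappa\to\kappa_0$, then*
$$\big(N^{3/4}(\hat\Delta_k-\Delta)\big)_{k\le K}\xrightarrow{d}(\kappa_0'\mathbb W_k\omega+\Xi_k)_{k\le K},$$
*where the limit is defined at $P$.*

*(c) Some nonrandom centering and scaling of $\hat\Delta_k$ converges to $N(0,1)$ if and only if the condition in (a) holds.*

For fixed $P$ with $\sigma>0$, part (a) recovers the theorem of Ganguly and Huang and proves the joint distribution that they assume. Part (b) covers, along subsequences, every remaining case. For a single null marker, the limit at each stage is a positive multiple of $|\mathcal Z_1|^{1/2}\mathcal Z_2$ with $\mathcal Z_1,\mathcal Z_2$ independent standard normal. Its kurtosis is $3\pi/2$. The proof is in Appendix B.

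### 2.4 Optimal estimation of the incremental value

The empirical estimator uses only the participants inside the wedge. We can do better by averaging over perturbed coefficients, with the same perturbation for both panels.

Let $\mathcal K$ be a smooth kernel supported in the unit ball of $\mathbb R^m$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For a function $F$ of $\beta$, put $F^h(\beta)=\int F(\beta+hv)\mathcal K(v)\,dv$, and define
$$\hat\Delta^h=\hat R^h(\hat\beta_f)-\hat R^h(\hat\beta_r),\qquad \rho_{n,h}=\frac{|\kappa|}{\sqrt n}+\frac{|\gamma|}{\sqrt{n(|\gamma|+h)}}+\frac1{n\sqrt h}.$$
Let $h_*=N^{-1/(2s+1)}$ and $\rho_N=\rho_{N,h_*}$.

**Theorem 2.** *(a) For every sequence $P_N\in\mathcal P_L$, the estimator based on $N$ participants satisfies $\hat\Delta^{h_*}-\Delta=O_p(\rho_N)$.*

*(b) For each $\epsilon>0$ there is $c>0$ with the following property. For all large $N$ and every $P\in\mathcal P_L$, there is $Q\in\mathcal P_{2L}$ such that the two laws of the sample are within total variation $\epsilon$,*
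$$\tfrac12\le\rho_N(Q)/\rho_N(P)\le2,\qquad\text{and}\qquad|\Delta(Q)-\Delta(P)|\ge c\rho_N(P).$$

By (b), any estimator errs by at least $c\rho_N(P)/2$ with probability at least $(1-\epsilon)/2$ under $P$ or under $Q$. Likewise, any interval with coverage $1-\alpha$ over $\mathcal P_{2L}$ has length at least $c\rho_N(P)$ with $P$-probability at least $1-2\alpha-\epsilon$.

Thus $\rho_N$ is the optimal rate at each distribution, and it is attained without knowledge of $\gamma$ or $\kappa$. The table compares the two estimators. The term $|\kappa|N^{-1/2}$ is to be added to every entry.

| Coefficient of the new marker | Empirical estimator | Optimal rate |
|---|---|---|
| $\lvert\gamma\rvert\ge h_*$ | $(\lvert\gamma\rvert/N)^{1/2}$ | $(\lvert\gamma\rvert/N)^{1/2}$ |
| $N^{-1/2}\le\lvert\gamma\rvert\le h_*$ | $(\lvert\gamma\rvert/N)^{1/2}$ | $\lvert\gamma\rvert N^{-s/(2s+1)}$ |
| $\lvert\gamma\rvert\le N^{-1/2}$ | $N^{-3/4}$ | $N^{-1/2-s/(2s+1)}$ |

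For example, when $s=2$ the error at a null marker falls from $N^{-3/4}$ to $N^{-9/10}$. The proof is in Appendices C and E.

### 2.5 Sequential hypothesis testing framework

Divide the participants into $M$ blocks of size $n=N/M$, stratified by disease status, so that stage $k$ uses the first $M_k=\lambda_kM$ blocks. Compute $\hat\Delta^h$ separately in each block. Let $\tilde\Delta_k$ be the mean of the first $M_k$ values, and let $\hat\sigma_k$ be their sample standard deviation divided by $\sqrt{M_k}$. No density estimation is needed.

**Theorem 3.** *Suppose that $M\to\infty$, $\log M=o(\log N)$, $Nh^{2s+1}\to0$, and $h\ge N^{-1/2+c_0}$ for some $c_0>0$.*

*(a) For every sequence $P_N\in\mathcal P_L$,*
$$\big((\tilde\Delta_k-\Delta)/\hat\sigma_k\big)_{k\le K}\xrightarrow{d}\mathcal N_\lambda .$$

*(b) With $h=h_*/M$, we have $\hat\sigma_k=O_p(M\rho_N)$ along every such sequence. At any fixed $P$ with $\sigma>0$, we have $\tilde\Delta_k-\hat\Delta_k=o_p(N^{-1/2})$ and $n_k\hat\sigma_k^2\to\sigma^2$ in probability.*

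*(c) Let $T_N$ and $S_N>0$ be any statistics such that $(T_N-\Delta)/S_N\xrightarrow{d}N(0,1)$ along every sequence in $\mathcal P_{2L}$. Then $S_N/\rho_N\to\infty$ in probability at every null marker in $\mathcal P_L$.*

Since $M$ may diverge as slowly as desired, (b) and (c) match. Part (b) also shows that nothing is lost to first order where the original theorem gives a nondegenerate limit. The proof is in Appendices D and E.

Now put $Z_k=(\tilde\Delta_k-\delta_0)/\hat\sigma_k$. At stage $k$, reject $H_0$ if $Z_k\ge b_k$, stop for futility if $Z_k<a_k$, and otherwise continue. Here $a_k<b_k$ for $k<K$, and $a_K=b_K$ is finite. The boundaries are chosen to give rejection probability $\alpha$ under $\mathcal N_\lambda$, for example by error spending (Lan and DeMets, 1983).

**Corollary 1.** *Under the conditions of Theorem 3, for any margin $\delta_0$, fixed or varying with $N$,*
$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal P_L:\ \Delta\le\delta_0}\Pr(\text{reject }H_0)\le\alpha .$$
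*The rejection probability tends to $\alpha$ along sequences with $\Delta=\delta_0$. With $h=h_*/M$, it tends to one whenever $(\Delta-\delta_0)/(M\rho_N)\to\infty$.*

## 3 Discussion

The normal approximation for the empirical gain in sensitivity holds exactly when $N^{1/2}|\gamma|+N^{1/4}|\kappa|$ diverges. Since $|\Delta|\le C|\gamma|$, this condition holds on the boundary of $H_0$ when the margin is fixed and positive, as in Ganguly and Huang's formulation. Our results add small and zero margins, and confidence intervals that remain valid for weak markers.

Assumption 1 is stronger than the condition displayed by Ganguly and Huang, although their proof also uses differentiability in the coefficients. In particular, it excludes discrete markers. The optimal bandwidth depends on $s$, whereas validity requires only a lower bound on $s$. Finally, all results are asymptotic, and we report no simulations. Each block must be large enough to support a logistic fit, so the calibration of the block procedure in small biorepositories remains to be studied.

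# Supplementary Material

## A Preliminary results

Throughout, $j\in\{f,r\}$ and $\bar s=\min(s,1)>1/2$. Positive constants $C,c$ may change from line to line. They do not depend on $n$, $h$ or $P\in\mathcal P_L$, except that within a subsequence argument they may depend on the subsequence. We write $\|\cdot\|_k$ for the $L^k$ norm under $P$ or under the law of the sample. Let $\mathbb G$ be the sample average minus $P$, and $\mathbb G_d$ its analogue within group $d$.

We write $Y=O_*(a)$ if
$$\Pr(|Y|>xa)\le C(x^{-c}+n^{-c})\quad\text{for all }x\ge1.$$
This follows from $E|Y|\le Ca$. It is preserved by sums, products, positive powers, and changes on events of probability $O(n^{-c})$.

We use four standard facts.

- **(T1)** For a VC class with envelope $F_0$, $E\sup_F|\mathbb G_dF|\le Cn^{-1/2}(E_dF_0^2)^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).
- **(T2)** With probability at least $1-1/n$, all sets $A$ in a VC class satisfy $|\mathbb G_dA|\le C\{(P_d(A)\log n/n)^{1/2}+\log n/n\}$ (a consequence of Boucheron et al., 2005, Theorem 5.1).
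- **(T3)** For $k\ge2$, $\|\mathbb GF\|_k\le C(n^{-1/2}\|F\|_2+n^{-1+1/k}\|F\|_k)$ (Rosenthal's inequality).
- **(T4)** Let $\{F_{n,\zeta}\}$ be VC classes of bounded index, with $\zeta$ in a bounded Euclidean set. Suppose their envelopes are bounded in $L^2$ and uniformly $o(\sqrt n)$, and $\|F_{n,\zeta}-F_{n,\zeta'}\|_2^2\le C|\zeta-\zeta'|$. Then $\sqrt n\,\mathbb G_dF_{n,\zeta}$ is asymptotically equicontinuous in $\zeta$ (van der Vaart and Wellner, 1996, Theorems 2.11.1 and 2.11.22).

**Lemma 1.** *(i) The class $\mathcal P_L$ is compact and has bounded eighth moments. Each $\theta_j$ exists and is continuous in $P$. A fixed compact annulus $\mathcal B\not\ni0$ contains a ball of fixed radius about each $\beta_j$.*

*(ii) The functions $S_d(\beta,u)=P_d(\beta'X>u)$, $u(\beta)$ and $R(\beta)$ are bounded in $C^{1+s}$ for $\beta\in\mathcal B$ and bounded $u$. Their first derivatives are continuous in $P$. Also $f_0\ge c$, and $\nu$ is bounded in $C^{\bar s}$.*

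*(iii) On the same range, $P_d(|\beta'X-u|\le\epsilon|\bar X|)\le C\epsilon$. Consequently, for $1\le k\le\infty$,*
$$\|\ell_\beta-\ell_{\beta'}\|_k\le C(|\beta-\beta'|^{1/k}+|\beta-\beta'|^{\bar s}).$$

*(iv) We have $|\theta_f-\theta_r|\le C|\gamma|$, $\beta_f-\beta_r=J\gamma+O(|\gamma|^2)$, and $|\phi_f-\phi_r-J\omega|\le C|\gamma||\bar x|^2$.*

*Proof.* (i) Compactness and the moment bounds follow from the Arzelà–Ascoli theorem and dominated convergence. Both densities are positive, so the population log-likelihoods are strictly concave and coercive. They are continuous in $P$, and hence so are their maximizers. If $\beta_j=0$, the score equations give $E_1U=E_0U$, which is excluded. Compactness makes all bounds uniform, including lower bounds on $\mathcal I(\theta)$ for bounded $\theta$.

(ii) Locally, rotate the coordinates so that $\beta_1\ge c$, and write $x=(z,y)$. Then $S_d=T(a)$, where $a=(u,-\beta_{-1})/\beta_1$ and
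$$T(a)=\iint_{z>a'\bar y}p_d(z,y)\,dz\,dy,\qquad \nabla T(a)=-\int\bar y\,p_d(a'\bar y,y)\,dy .$$
The last integrand has $C^s$ norm in $a$ at most $C|\bar y|^{1+s}(1+|y|)^{-(m+s+8)}$, which is integrable. The lower bound on $p_0$ bounds $-\partial_uS_0$ from below. The implicit function theorem gives the remaining claims.

(iii) For small $\epsilon$, the event confines $z$ to an interval of length $C\epsilon|\bar y|$. Integrate over $y$, and use (ii) for the second claim.

(iv) Both $\theta_f$ and $\theta_r$ solve the score equations for $(1,U)$. Thus the first block of $\bar{\mathcal I}(\theta_f-\theta_r)$ vanishes, where $\bar{\mathcal I}$ is the average of $\mathcal I(\theta)$ along the segment between them. This gives the first bound. Then $\bar{\mathcal I}=\mathcal I+O(|\gamma|)$ gives the second. The third follows from the identity $\mathcal I^{-1}-\mathcal I^-=\bar J(\bar J'\mathcal I\bar J)^{-1}\bar J'$. ∎

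By compactness, it suffices to prove a uniform bound along a further subsequence of every sequence. We may therefore assume $P_N\to P$ whenever convenient.

**Lemma 2.** *We have $\hat\beta_j-\beta_j=\mathbb G\phi_j+O_*(n^{-1})$. Uniformly in $\beta\in\mathcal B$,*
$$\hat u(\beta)-u(\beta)=\mathbb G_0\hat A_\beta/f_0(\beta)+O_*(n^{-(1+\bar s)/2})=O_*(n^{-1/2}),\tag{2}$$
$$\hat R(\beta)-R(\beta)=\mathbb G(w_\beta1_{\hat A_\beta})+O_*(n^{-(1+\bar s)/2})=\mathbb G\ell_\beta+O_*(n^{-3/4}\log n).\tag{3}$$
*For small $\epsilon>0$,*
$$E\sup_{|\beta-\beta_j|+|u-u(\beta_j)|\le\epsilon}\big|\mathbb G(w_\beta1\{\beta'x>u\}-\ell_{\beta_j})\big|\le C\sqrt{\epsilon/n}.\tag{4}$$

*Proof.* By Chebyshev's inequality, the sample score and the error in the sample Hessian at $\theta_j$ are $O_*(n^{-1/2})$. The sample mean of $|\bar X|^3$, which bounds the third derivatives, is at most $C$ with probability $1-O(1/n)$. So with probability $1-O(1/n)$ the log-likelihood is uniformly strongly concave on a fixed ball about $\theta_j$, and its maximizer is within a constant multiple of the score from $\theta_j$. Taylor expansion of the score gives the first claim.

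Almost surely no hyperplane contains more than $m$ observations. Hence
$$S_0(\beta,\hat u(\beta))-t=-\mathbb G_0\hat A_\beta+O(1/n),$$
which is uniformly $O_*(n^{-1/2})$ by (T1). Monotonicity in $u$ and Lemma 1(ii) give (2). Expanding $\hat R(\beta)=S_1(\beta,\hat u(\beta))+\mathbb G_1\hat A_\beta$ in $u$ gives the first equality in (3). The second follows from (T2), because $\hat A_\beta\triangle A_\beta$ is a slab of probability $O_*(n^{-1/2})$.

For (4), apply (T1) to differences of half-spaces, using the envelope from Lemma 1(iii). The change in $w_\beta$ contributes only $O(\epsilon^{\bar s}n^{-1/2})$. ∎

We next study the smoothed influence function $\psi^h=\chi+\varphi$, where
$$\chi=\ell^h_{\beta_f}-\ell^h_{\beta_r},\qquad\varphi=\nabla R^h(\beta_f)'\phi_f-\nabla R^h(\beta_r)'\phi_r .$$
We allow $h=0$, in which case $\psi^0=\psi$. Put $\Gamma=|\gamma|+h$ and $g=|\gamma|/\sqrt\Gamma$, with $0/0=0$. For $h>0$, integration by parts gives
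$$\nabla^iF^h(\beta)=(-h)^{-i}\int\{F(\beta+hv)-F(\beta')\}\nabla^i\mathcal K(v)\,dv\qquad(i\ge1,\ \beta'\text{ arbitrary}).\tag{5}$$
From (5) and the vanishing moments of $\mathcal K$,
$$|R^h-R|\le Ch^{1+s},\qquad|\nabla R^h-\nabla R|\le Ch^s,\qquad|\nabla^2R^h|\le Ch^{\bar s-1}.\tag{6}$$

**Lemma 3.** *Let $h\to0$. For $1\le k\le\infty$,*
$$\|\chi\|_k\le Cg(\Gamma^{1/k-1/2}+\Gamma^{\bar s-1/2}),\qquad|\varphi-\kappa'\omega|\le C(g\Gamma^{\bar s-1/2}+h^s)|\bar x|^2,\tag{7}$$
$$\langle\psi^h,\psi^h\rangle^{1/2}+Ch^s\ge c(|\kappa|+g).\tag{8}$$
*Moreover $\operatorname{Var}_1\omega\succeq cI$, and for $h>0$,*
$$\|\nabla\ell^h_\beta\|_k\le Ch^{-1}(h^{1/k}+h^{\bar s}),\qquad\operatorname{Var}_1(J'\nabla\ell^h_{\beta_r})\succeq ch^{-1}I.\tag{9}$$

*Proof.* The first bound in (9) follows from (5) and Lemma 1(iii). To bound $\chi$, integrate that bound from $\beta_r$ to $\beta_f$ when $|\gamma|<h$, and apply Lemma 1(iii) directly otherwise. The same two cases give $|\nabla R^h(\beta_f)-\nabla R^h(\beta_r)|\le C|\gamma|\Gamma^{\bar s-1}$. With (6) and Lemma 1(iv), this proves (7).

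For a unit vector $e\in\mathbb R^q$, the function $e'\omega(x,1)$ is a nonconstant affine function of $V$ when $U$ is fixed. Compactness gives $\operatorname{Var}_1\omega\succeq cI$.

For the remaining bounds, write $x=y+z\beta_r/|\beta_r|^2$ with $y\in H$. For bounded $y$ and $\beta$ near $\beta_r$, we have $x\in A_\beta$ exactly when
$$z>z_\beta(y)=\{u(\beta)-\beta'y\}|\beta_r|^2/(\beta'\beta_r).$$
At $\beta=\beta_r$ this function vanishes and has gradient $-(y-y_0)$. The point $y=y_0+(0,e)$ lies in $H$ and satisfies $(y-y_0)'Je=1$. Hence $(y-y_0)'Je\ge1/2$ on a ball $\Pi_e\subset H$ of fixed radius about this point.

Suppose $\Gamma\to0$ and $\gamma=|\gamma|e\ne0$. Uniformly for $y\in\Pi_e$, and for large $N$,
$$\pi_1\int\chi(x,1)\,dz=\int(z_{\beta_r+hv}-z_{\beta_f+hv})\mathcal K(v)\,dv=(y-y_0)'J\gamma+o(|\gamma|)\ge|\gamma|/3.\tag{10}$$
The integrand on the left vanishes for $|z|>C_1\Gamma$. The Cauchy–Schwarz inequality in $z$ and the lower bound on $p_1$ give $E_1\chi^2\ge cg^2$.

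Similarly, for any unit $e$ and $y\in\Pi_e$, the $z$-integral of $\pi_1e'J'\nabla\ell^h_{\beta_r}(x,1)$ is $(y-y_0)'Je+o(1)$. Its integrand vanishes for $|z|>Ch$. So its second moment among cases is at least $c/h$, while its mean is $o(h^{-1/2})$ by the first bound in (9). This completes (9).

To prove (8), let $P_N\to P$. If $\gamma(P)=0$, then (7) gives $\|\chi\|_{4/3}=o(g)$. By Hölder's inequality, the mean of $\chi$ and its covariance with $\omega$ among cases are $o(g)$. Thus $\operatorname{Var}_1(\chi+\kappa'\omega)\ge c(g^2+|\kappa|^2)$, and (7) gives (8).

If $\gamma(P)\ne0$, then $\psi^h(\cdot,1)$ converges almost everywhere, dominated by $C|\bar x|$, to $\psi(\cdot,1)$ evaluated at $P$. This limit is a continuous function plus $(1_{A_{\beta_f}}-1_{A_{\beta_r}})/\pi_1$, and the two half-spaces have different boundaries. It is therefore not almost everywhere constant, and its variance is positive. ∎

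## B Proof of Theorem 1

Lemma 3 with $h=0$ gives $\sigma\asymp|\kappa|+|\gamma|^{1/2}$. Write $\mathbb G^{(k)}$ for $\mathbb G$ at stage $k$.

**Part (a).** Combine the first equality in (3), the bound (4) with $\epsilon$ of order $N^{-1/2}$, and a Taylor expansion of $R$ about $\beta_j$. Since $\bar s>1/2$, we obtain
$$\hat\Delta_k-\Delta=\mathbb G^{(k)}\psi+O_p(N^{-3/4}).\tag{11}$$
The hypothesis says that $N^{1/4}\sigma\to\infty$, so the remainder is $o_p(\sigma/\sqrt N)$. By (7), $\|\psi\|_4^4\le C(|\gamma|+\sigma^4)\le C(\sigma^2+\sigma^4)$. Thus $\|\psi\|_4^4/(N\sigma^4)\to0$. Lyapunov's theorem, applied to the independent increments between stages, proves (a).

**Part (b).** Now $\beta_f$, $\hat\beta_f$ and $\hat\beta_r$ are all within $O_p(N^{-1/2})$ of $\beta_r$. Expand $R$ about $\beta_r$, use Lemma 1(iv), and replace $w_{\hat\beta_j}$ by $w_{\beta_r}$ in (3). Each step has error $O_p(N^{-(1+\bar s)/2})=o_p(N^{-3/4})$. Therefore
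$$\hat\Delta_k-\Delta=\kappa'\mathbb G^{(k)}\omega+\mathbb G^{(k)}\{w_{\beta_r}(1_{\hat A_{\hat\beta_f}}-1_{\hat A_{\hat\beta_r}})\}+o_p(N^{-3/4}),\tag{12}$$
with all estimates computed at stage $k$.

Let $z=\beta_r'x-u(\beta_r)$. For an affine function $\zeta$ of $x$, define
$$\mathbb L_{Nk}(\zeta)=N^{3/4}\mathbb G^{(k)}\big[w_{\beta_r}(1\{z+N^{-1/2}\zeta(x)>0\}-1\{z>0\})\big].$$
For bounded $\zeta$, the functions $N^{1/4}w_{\beta_r}(\cdots)$ have envelope $CN^{1/4}1\{|z|\le CN^{-1/2}|\bar x|\}$. By Lemma 1(iii) they satisfy the conditions of (T4), so the processes $\mathbb L_{Nk}$ are asymptotically equicontinuous.

Put $I_\zeta(y,z)=1\{z+\zeta(y)>0\}-1\{z>0\}$. Rescaling $z$ by $N^{1/2}$ and using dominated convergence gives
$$\operatorname{Cov}\{\mathbb L_{Nk}(\zeta),\mathbb L_{Nl}(\zeta')\}\to\frac{\iint I_\zeta I_{\zeta'}\,dz\,\mu(dy)}{\max(\lambda_k,\lambda_l)}.$$
If $\|F\|_4\le C$, Hölder's inequality shows that the covariance of $\mathbb L_{Nk}(\zeta)$ with $\sqrt N\mathbb G^{(l)}F$ is $O(N^{1/4}N^{-3/8})$, which tends to zero. By the Lindeberg–Feller theorem, the processes $\mathbb L_{Nk}$ converge jointly with the averages of $\phi_r$, $\omega$ and $(1-d)1_{A_{\beta_r}}$. Their limits are continuous Gaussian processes $\mathbb L_k$, independent of the limits $\mathbb W_l$ of those averages.

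Finally, write
$$\hat\beta_j'x-\hat u(\hat\beta_j)=z+N^{-1/2}\hat\zeta_{jk}(x).$$
By (2), (T2), Lemma 1(iv) and the expansion of $\hat\beta_j$, the coefficients of $\hat\zeta_{jk}$ converge to those of $\zeta_{jk}$, jointly with the above. The continuous mapping theorem applied to (12) gives the limit
$$\kappa_0'\mathbb W_k\omega+\mathbb L_k(\zeta_{fk})-\mathbb L_k(\zeta_{rk}).$$
Conditioning on $(\mathbb W_l)_l$ identifies it with the limit stated in (b).

**Part (c).** Sufficiency is part (a). If the condition fails, then (b) applies along a subsequence. Put $G=\mathbb W_k\omega$, which is a nondegenerate Gaussian vector. The function $\|e\|_H=\int|(y-y_0)'Je|\,\mu(dy)$ is a norm on $\mathbb R^q$, by the construction of $\Pi_e$. The $k$th component of the limit has moment generating function
$$E\exp\{x\kappa_0'G+x^2\|\gamma_0+G\|_H/(2\lambda_k)\}.$$
Restrict $G$ to the unit ball about $\eta x^2e$, where $e$ is a unit vector and $\eta>0$ is small. For large $x$ this bounds the expectation below by
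$$\exp(c\eta x^4-C\eta^2x^4-Cx^3)\ge\exp(c'x^4).$$
Hence the limit is neither normal nor degenerate. The convergence of types theorem excludes a standard normal limit under any other centering and scaling. ∎

## C Proof of Theorem 2(a)

Theorem 2(a) is the case $n=N$, $h=h_*$ of the following expansion.

**Lemma 4.** *Let $n^{-1/2+c_0}\le h\le n^{-1/(2s+1)}$ for some $c_0>0$, and put $\rho=\rho_{n,h}$. For a sample of size $n$,*
$$\hat\Delta^h-\Delta=B_h+\mathbb G\psi^h+\mathcal U+O_*(n^{-c}\rho),$$
*where $B_h$ is nonrandom, $|B_h|\le Ch^{s+1/2}g$, and $\|\mathcal U\|_4\le C/(n\sqrt h)$. The variable $Y=\mathbb G\psi^h+\mathcal U$ satisfies $EY=0$ and $\|Y\|_4\le C\rho$. If $nh^{2s+1}\to0$, then $\operatorname{Var}Y\ge c\rho^2$ for large $n$.*

*Proof.* By (3), $\hat R(\beta)=R(\beta)+\mathbb G\ell_\beta+\mathcal E(\beta)$, with $\sup_{\mathcal B}|\mathcal E|=O_*(n^{-3/4}\log n)$. We smooth the three terms separately. Since $h\ge n^{-1/2+c_0}$, we may work on the event $|\hat\beta_j-\beta_j|\le h$.

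*The remainder.* By (5),
$$|\mathcal E^h(\hat\beta_f)-\mathcal E^h(\hat\beta_r)|\le C\sup_{\mathcal B}|\mathcal E|\,\min(1,|\hat\beta_f-\hat\beta_r|/h).$$
We have $\hat\beta_f-\hat\beta_r=O_*(|\gamma|+n^{-1/2})$ and $\min\{1,(|\gamma|+n^{-1/2})/h\}\le2\rho\sqrt{n/h}$. This contribution is therefore $O_*\{\rho(nh^2)^{-1/4}\log n\}$.

*The population term.* By (6) and Lemma 2,
$$R^h(\hat\beta_j)=R^h(\beta_j)+\nabla R^h(\beta_j)'\mathbb G\phi_j+O_*(h^{\bar s-1}/n),$$
and $h^{\bar s-1}/n\le\rho h^{\bar s-1/2}$. Put $B_h=R^h(\beta_f)-R^h(\beta_r)-\Delta$. Then (6) gives $|B_h|\le Ch^s\min(|\gamma|,h)\le Ch^{s+1/2}g$.

*The empirical term.* Put $a_j=\nabla\ell^h_{\beta_j}$. By (9) and (T3), $\|\mathbb Ga_j\|_8\le C(nh)^{-1/2}$. By (4) and (5), the Hessian of $\mathbb G\ell^h_\beta$ is $O_*(h^{-2}\sqrt{h/n})$ uniformly on $|\beta-\beta_j|\le h$. Hence
$$\mathbb G\ell^h_{\hat\beta_j}=\mathbb G\ell^h_{\beta_j}+(\mathbb Ga_j)'\mathbb G\phi_j+O_*\{\rho(nh^2)^{-1/2}\}.$$
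All three error terms are $O_*(n^{-c}\rho)$.

*The quadratic part.* Let $O_i=(X_i,D_i)$, and let a tilde denote centering within disease group. Then
$$(\mathbb Ga_f)'\mathbb G\phi_f-(\mathbb Ga_r)'\mathbb G\phi_r=n^{-2}\sum_{i,l}\xi(O_i,O_l),$$
where $\xi(o,o')=\tilde a_f(o)'\tilde\phi_f(o')-\tilde a_r(o)'\tilde\phi_r(o')$. The left side has $L^4$ norm at most $C/(n\sqrt h)$.

Consider the diagonal terms $i=l$. By Hölder's inequality and (9), their total has mean at most $Cn^{-1}h^{-1}(h^{3/4}+h^{\bar s})$ in absolute value. By (T3), it has centered $L^4$ norm at most $Cn^{-3/2}h^{-1}$. Both bounds are $O\{n^{-c}/(n\sqrt h)\}$, so the diagonal can be moved to the remainder.

Let $\mathcal U$ be the off-diagonal part. It has mean zero, satisfies the stated bound, and is uncorrelated with $\mathbb G\psi^h$. Also $\|\mathbb G\psi^h\|_4\le C\rho$, by (7), (T3) and $h^s\le(nh)^{-1/2}$.

*The variance.* Suppose $nh^{2s+1}\to0$, so that $h^s=o\{(nh)^{-1/2}\}$. Along a subsequence with $|\kappa|+g\ge c(nh)^{-1/2}$, the bound (8) gives $\operatorname{Var}\mathbb G\psi^h\ge c\rho^2$.

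Otherwise we may assume $|\kappa|+g=o\{(nh)^{-1/2}\}$. Then $\rho\sim1/(n\sqrt h)$ and $|\gamma|=o(h)$. By (5) and Lemma 1(iii), $\|a_f-a_r\|_2\le C|\gamma|^{1/2}/h=o(h^{-1/2})$. With Lemma 1(iv), this gives
$$\xi(o,o')=\{J'\tilde a_r(o)\}'\tilde\omega(o')+o(h^{-1/2})\quad\text{in }L^2.$$
Moreover $\operatorname{Cov}_1(J'a_r,\omega)=o(h^{-1/2})$, by (9) with $k=4/3$. For two independent cases, Lemma 3 therefore gives
$$E\{\xi(O_1,O_2)+\xi(O_2,O_1)\}^2=2\operatorname{tr}\{\operatorname{Var}_1(J'a_r)\operatorname{Var}_1\omega\}+o(1/h)\ge c/h .$$
Distinct unordered pairs make uncorrelated contributions to $\mathcal U$. Keeping only pairs of cases gives $\operatorname{Var}\mathcal U\ge c/(n^2h)$. ∎

## D Proof of Theorem 3(a), (b) and Corollary 1

Since $M=N^{o(1)}$, Lemma 4 applies to each block. The estimate from block $i$ equals $\Delta+B_h+Y_i+r_i$. The $Y_i$ are independent copies of $Y$, with mean zero, variance $v^2\asymp\rho_{n,h}^2$, and bounded $EY^4/v^4$.

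The definition of $O_*$ and a union bound over the blocks give $\max_i|r_i|\le N^{-c}v$ with probability tending to one. Also
$$\sqrt M|B_h|/v\le C(Nh^{2s+1})^{1/2}\to0 .$$
Lyapunov's theorem shows that $\big(M_k^{-1/2}v^{-1}\sum_{i\le M_k}Y_i\big)_k$ converges to $\mathcal N_\lambda$. By Chebyshev's inequality, the sample standard deviation of $Y_1,\dots,Y_{M_k}$ is $v\{1+o_p(1)\}$. Adding the $r_i$ changes it by at most $2\max_i|r_i|$. Thus
$$\hat\sigma_k=vM_k^{-1/2}\{1+o_p(1)\},$$
and (a) follows.

For (b), take $h=h_*/M$. Then
$$\frac v{\sqrt M}\asymp\frac{|\kappa|}{\sqrt N}+\frac{|\gamma|}{\sqrt{N(|\gamma|+h_*/M)}}+\frac M{N\sqrt{h_*}}\le M\rho_N .$$
At a fixed $P$, we have $\psi^h\to\psi$ in $L^2$, so $nv^2\to\sigma^2$. The bias, the $r_i$ and the block average of $\mathcal U$ are all $o_p(N^{-1/2})$. Hence $\tilde\Delta_k-\Delta=\mathbb G^{(k)}\psi+o_p(N^{-1/2})$. Comparison with (11) proves (b).

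For the corollary, note that the rejection region is increasing in each coordinate and that its boundary has $\mathcal N_\lambda$-measure zero. Under $H_0$ we have $Z_k\le(\tilde\Delta_k-\Delta)/\hat\sigma_k$, with equality when $\Delta=\delta_0$. Part (a) gives both statements about size. Under the stated alternatives, (a) and (b) show that every $Z_k$ diverges to $+\infty$ in probability. ∎

## E Proof of Theorems 2(b) and 3(c)

Put $\varepsilon_N=1/(N\sqrt{h_*})$, so that $\varepsilon_N\le\rho_N$. Because $(1-\bar s)(2s+1)<1$, we have $N^{1-\bar s}h_*\to0$. This has two consequences:
$$N^{-(1+\bar s)/2}=o(\varepsilon_N),\qquad\text{and}\qquad|\gamma|^{\bar s}=o(\sqrt N\rho_N)\ \text{ if }\gamma\to0.\tag{13}$$
For the second, put $b=|\gamma|+N^{-1/2}$. Then $\sqrt N\rho_N\ge b/\sqrt{b+h_*}$, so
$$b^{\bar s}/(\sqrt N\rho_N)\le b^{\bar s-1/2}+(N^{1-\bar s}h_*)^{1/2}\to0.$$

### Effect of a perturbation

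Let $Q=(p_0,p_1+\delta)$, where $\delta$ is smooth, has integral zero, and is supported in a fixed ball. Write $|\delta|_k$ for its Lebesgue norms. If $\|\delta\|_{C^s}$ is small enough, then $Q\in\mathcal P_{2L}$. The Kullback–Leibler divergence per case is at most $C|\delta|_2^2$. By Pinsker's inequality, the two laws of the sample are within total variation $C\sqrt N|\delta|_2$.

The function $u(\beta)$ is unchanged. The function $R(\beta)$ increases by $\int_{A_\beta}\delta$, whose gradient is $O(|\delta|_\infty)$. Expanding the score equations gives
$$\beta_j(Q)-\beta_j(P)=\pi_1\int\phi_j(x,1)\delta(x)\,dx+O(|\delta|_1^2).\tag{14}$$
It follows that
$$\Delta(Q)-\Delta(P)=\pi_1\int\psi(x,1)\delta(x)\,dx+O(|\delta|_\infty|\delta|_1+|\delta|_1^{1+\bar s}).\tag{15}$$
Also, $\gamma$ changes by $O(|\delta|_1)$ and $\kappa$ changes by $O(|\delta|_\infty+|\delta|_1^{\bar s})$. The function $x/\sqrt{x+h_*}$ is $h_*^{-1/2}$-Lipschitz on $[0,\infty)$, so
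$$|\rho_N(Q)-\rho_N(P)|\le CN^{-1/2}(|\delta|_\infty+|\delta|_1^{\bar s}+h_*^{-1/2}|\delta|_1).\tag{16}$$

We use two kinds of perturbation, each with a small amplitude $a>0$.

A *wide* perturbation is $\delta=aN^{-1/2}B$, where $B$ is a fixed smooth function with compact support and integral zero. Any locally integrable function that is not almost everywhere constant has a nonzero integral against some such $B$.

A *thin* perturbation is defined when $0\ne\gamma\to0$. Let $e=\gamma/|\gamma|$, and choose $\tau\to0$ with $\tau\ge C_1|\gamma|$. In the coordinates of Lemma 3, put
$$\delta(x)=a(N\tau)^{-1/2}B_1(y)B_2(z/\tau).$$
Here $B_1\ge0$ is a smooth bump of fixed radial shape supported in $\Pi_e$. The function $B_2$ is smooth, has compact support and integral zero, and equals one on $[-1,1]$. Then
$$|\delta|_\infty\le\frac{Ca}{\sqrt{N\tau}},\qquad|\delta|_1\le Ca\sqrt{\frac\tau N},\qquad|\delta|_2\le\frac{Ca}{\sqrt N},\qquad\|\delta\|_{C^s}\le\frac{Ca}{\sqrt{N\tau^{2s+1}}}.$$

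For both kinds, the remainder in (15) is $o(\varepsilon_N)$ by (13). For a thin perturbation, we apply (10) with $h=0$ to $\chi$. By (7) and (13), the contribution of $\varphi$ is $O\{(|\kappa|+|\gamma|^{\bar s})\sqrt{\tau/N}\}=o(\rho_N)$. Thus
$$\Delta(Q)-\Delta(P)\ge ca|\gamma|/\sqrt{N\tau}-o(\rho_N).\tag{17}$$

### Proof of Theorem 2(b)

Call $Q$ admissible if it belongs to $\mathcal P_{2L}$ and satisfies the total variation and ratio requirements of the theorem. By the bounds above, for small $a$ and large $N$, wide perturbations are admissible. So are thin perturbations with $\tau\ge h_*$, and compositions of one of each kind.

If the claim fails, there is a sequence $P_N$ along which the supremum of $|\Delta(Q)-\Delta(P_N)|/\rho_N(P_N)$ over admissible $Q$ tends to zero. Pass to a subsequence on which $P_N\to P$ and the share of each of the three terms in $\rho_N$ converges. We obtain a contradiction in each of four cases.

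*Case 1: $\gamma(P)\ne0$.* As shown in Lemma 3, the limit of $\psi(\cdot,1)$ is not almost everywhere constant. By (15), a suitable wide perturbation changes $\Delta$ by at least $cN^{-1/2}\ge c'\rho_N$.

*Case 2: $\gamma(P)=0$ and the first term has a positive share.* Assume $\kappa/|\kappa|\to e$, and choose $B$ with $\int e'\omega(x,1)B(x)\,dx\ne0$ at $P$. By (7) and (13), $\psi=\kappa'\omega+o(|\kappa|)$ in $L^1$ on the support of $B$. Hence (15) gives a change of at least $c|\kappa|/\sqrt N\ge c'\rho_N$.

*Case 3: $\gamma(P)=0$ and the second term has a positive share.* Use a thin perturbation with $\tau=C_1|\gamma|+h_*$. By (17), the change is at least $c\rho_N$.

*Case 4: only the third term has a positive share.* Then $\rho_N\sim\varepsilon_N$ and $\gamma=o(N^{-1/2})$. Choose $B$ with $\int\omega(x,1)B(x)\,dx\ne0$ at $P$, and let $P_N'$ be the corresponding wide perturbation of $P_N$. The last $q$ coordinates of $\phi_f$ equal $\omega+O(|\gamma||\bar x|^2)$. So (14) and (16) give
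$$|\gamma(P_N')|\asymp N^{-1/2},\qquad\rho_N(P_N')\asymp\varepsilon_N.\tag{18}$$
Let $Q_N$ be the thin perturbation of $P_N'$ with $\tau=h_*$. By (17), $\Delta(Q_N)-\Delta(P_N')\ge c\varepsilon_N$. Hence one of the admissible laws $P_N'$ and $Q_N$ differs from $P_N$ in incremental value by at least $c\varepsilon_N/2$. ∎

### Proof of Theorem 3(c)

Let $P\in\mathcal P_L$ have $\gamma=\kappa=0$, so that $\rho_N(P)=\varepsilon_N$. Fix a small $a$, and construct $P_N'$ from $P$ as in Case 4, so that (18) holds.

For $0<\eta<1$, let $Q_N$ be the thin perturbation of $P_N'$ with $\tau=\eta h_*$ and amplitude $a\eta^{s+1/2}$. Its $C^s$ norm is at most $Ca$, so $Q_N\in\mathcal P_{2L}$. The laws of the sample under $P_N'$ and $Q_N$ are within total variation $C\eta^{s+1/2}$. By (17), for large $N$,
$$d_N:=\Delta(Q_N)-\Delta(P_N')\ge c\eta^s\varepsilon_N .$$
The constants here do not depend on $\eta$.

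Put $Z=\{T_N-\Delta(P_N')\}/S_N$, and let $\Phi$ be the standard normal distribution function. By hypothesis, both $E_{P_N'}\Phi(Z)$ and $E_{Q_N}\Phi(Z-d_N/S_N)$ tend to $1/2$. Therefore
$$E_{P_N'}\{\Phi(Z)-\Phi(Z-d_N/S_N)\}\le C\eta^{s+1/2}+o(1).$$
The integrand is nonnegative. For any $A>0$, on the event $\{|Z|\le A,\ S_N\le A\varepsilon_N\}$ it is at least $\Phi'(A+1)\min(1,c\eta^s/A)$. Thus, for small $\eta$,
$$\limsup_N\Pr\nolimits_{P_N'}(|Z|\le A,\ S_N\le A\varepsilon_N)\le C_A\eta^{1/2}.$$

The left side does not depend on $\eta$, so it is zero. Since $Z$ is tight under $P_N'$, it follows that $S_N/\varepsilon_N\to\infty$ in $P_N'$-probability. Finally, the laws of the sample under $P$ and $P_N'$ are within total variation $Ca$. Hence $\limsup_N\Pr_P(S_N\le A\varepsilon_N)\le Ca$ for every $A$. Letting $a\to0$ completes the proof. ∎
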